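# Optimal Parameter-Free Adaptive Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical guarantees for AdaGrad and Adam are best when the learning rate is proportional to the distance $D$ from the initial point to a minimizer. Parameter-free methods use only a crude lower estimate $\epsilon$ of $D$. Their known high-probability guarantees either exceed the lower bounds by unbounded factors or, as for AdaGrad++ and Adam++, depend on how far the iterates happen to travel. We present AdaSearch and AdaStack, two parameter-free versions of AdaGrad and Adam that avoid both problems. For convex objectives with stochastic gradients bounded by $G$, AdaSearch has error $O\big(GD\sqrt{(\log(1/\delta)+\log\log(D/\epsilon))/T}\big)$ with probability $1-\delta$. This matches the lower bound of Carmon and Hinder. With exact subgradients, AdaStack has error $O(GD/\sqrt T)$, with no logarithmic factor, as soon as $T\gtrsim\log(D/\epsilon)$. Both bounds adapt to the observed gradients entry by entry. We also show that the worst-case error of AdaGrad++ does not decrease with $T$.

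## 1 Introduction

AdaGrad (Duchi et al., 2011; McMahan and Streeter, 2010) and Adam (Kingma and Ba, 2015) adapt to the size of the gradient in each coordinate. They do not adapt to the distance $D$ between the initial point and a solution, which must be supplied through the learning rate. A parameter-free method receives only a lower estimate $\epsilon$, and its error should depend as little as possible on $\rho=D/\epsilon$.

For scalar learning rates, the best bounds we know of come from the bisection method of Carmon and Hinder (2022). It loses a factor $\log\log(\rho T)$ with stochastic gradients and $\sqrt{\log\log(\rho T)}$ with exact ones. Carmon and Hinder (2024) proved that a factor $\sqrt{\log\log\rho}$ is necessary in the stochastic case. The remaining gap is also recorded by Lawrence et al. (2025).

For entry-wise learning rates, Tao et al. (2024) combined the DoG rule of Ivgi et al. (2023) with AdaGrad and Adam, obtaining AdaGrad++ and Adam++. Their bounds grow quadratically with the largest distance from an iterate to the solution, a quantity their theorems do not control. Their analysis of Adam++ also needs a momentum parameter that decays exponentially.

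**Table 1.** The factor multiplying $GD/\sqrt T$ in the error, for large $\rho$ and fixed failure probability.

| | Exact subgradients | Stochastic gradients |
|---|---|---|
| McMahan and Orabona (2014) | $\sqrt{\log\rho}$ | $\sqrt{\log\rho}$ |
| Tamed DoG (Ivgi et al., 2023) | polylogarithmic | polylogarithmic |
| Prodigy (Mishchenko and Defazio, 2023) | $\sqrt{\log\rho}$ | not covered |
| Carmon and Hinder (2022) | $\sqrt{\log\log(\rho T)}$ | $\log\log(\rho T)$ |
| AdaGrad++, worst case (Proposition 5.1) | $\Omega(\sqrt T)$ | $\Omega(\sqrt T)$ |
| Lower bound for all methods | $1$ | $\sqrt{\log\log\rho}$ |
| **This work** | $1$, for $T\gtrsim\log\rho$ | $\sqrt{\log\log\rho}$ |

Our contributions, compared with earlier work in Table 1, are as follows.

- **Stochastic gradients.** AdaSearch has a high-probability bound that is linear in the initial distance and allows any constant momentum parameter (Theorem 3.2). To our knowledge, it is the first method, scalar or entry-wise, that matches the lower bound jointly in $T$, $\rho$ and $\delta$.
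- **Exact subgradients.** AdaStack attains the bound of optimally tuned AdaGrad up to a constant factor (Theorem 4.1). Not knowing $D$ adds only $\log_4\rho$ oracle calls. The method uses no function values and no gradient bound.
- **The algorithm has to change.** AdaGrad++ can have error $\Omega(GD)$ after $T$ steps, for any $T$ (Proposition 5.1). In the stochastic case, any repair that keeps the iterates within $O(D)$ of the initial point loses a factor $\sqrt{\log\rho}$ (Theorem 5.2).

**Notation.** Vectors are in boldface. Squares, square roots, quotients and maxima of vectors are entry-wise, with $0/0=0$. The map $\mathrm{clip}$ is the projection onto $[-1,1]^d$. The notation $O(\cdot)$ hides only absolute constants.

## 2 Review of existing methods and preview of the new ones

Let $f:\mathbb R^d\to\mathbb R$ be convex, with a minimizer $\mathbf x^*$ and minimum value $f^*$. Given $\mathbf x_0$ and $\epsilon>0$, put
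$$D=\max\{\epsilon,\|\mathbf x_0-\mathbf x^*\|_\infty\}.$$
We access $f$ through an oracle $\mathcal G$ that uses fresh randomness in each call and satisfies $\nabla f(\mathbf x):=\mathbb E[\mathcal G(\mathbf x)]\in\partial f(\mathbf x)$.

With $\mathbf g_t=\mathcal G(\mathbf x_t)$ and a stabilizer $\delta_0\ge0$, AdaGrad++ is the iteration
$$\mathbf x_{t+1}=\mathbf x_t-\frac{\eta_t\mathbf g_t}{\delta_0+(\sum_{j=0}^t\mathbf g_j^2)^{1/2}},\qquad \eta_t=\max\Big\{\epsilon,\ \max_{j\le t}\frac{\|\mathbf x_j-\mathbf x_0\|_2}{\sqrt d}\Big\}.$$
Its output is $\bar{\mathbf x}_\tau=\sum_{t<\tau}\eta_t\mathbf x_t/\sum_{t<\tau}\eta_t$, where $\tau\le T$ maximizes $\sum_{t<\tau}\eta_t/\eta_\tau$. Theorem 3.2 of Tao et al. (2024) gives a high-probability error bound whose first term is
$$\frac{D_\tau^2}{\epsilon}\cdot\log\frac{\eta_T}{\epsilon}\cdot\frac{\sqrt d\,\|\mathbf s_\tau\|_2}{T},\qquad D_\tau=\max_{t\le\tau}\|\mathbf x_t-\mathbf x^*\|_\infty,\quad \mathbf s_\tau=\Big(\sum_{t\le\tau}\mathbf g_t^2\Big)^{1/2}.\tag{1}$$
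Their Theorem 4.1 gives a bound of the same form for Adam++.

**Preview of the new methods.** Following Cutkosky and Orabona (2018), we write each query as a radius times a direction: $\mathbf x_t=\mathbf x_0+r_t\mathbf z_t$. The direction is learned by AdaGrad or Adam on the unit cube. Fix $\beta_1,\beta_2\in[0,1)$ and start from $\mathbf z_1=\mathbf m_0=\mathbf v_0=\mathbf 0$. For $t=1,2,\dots$, set
$$\mathbf g_t=\mathcal G(\mathbf x_t),\qquad \mathbf m_t=\beta_1\mathbf m_{t-1}+(1-\beta_1)\mathbf g_t,\qquad \mathbf z_{t+1}=\mathrm{clip}(\mathbf z_t-\mathbf m_t/\mathbf s_t).\tag{2}$$
We allow both preconditioners of Adam++:

- **Case 1:** $\mathbf s_t=(\sum_{j=1}^t\mathbf g_j^2)^{1/2}$. Put $c=1$.
- **Case 2:** $\mathbf v_t=\beta_2\mathbf v_{t-1}+(1-\beta_2)\mathbf g_t^2$ and $\mathbf s_t=(t\max_{j\le t}\mathbf v_j)^{1/2}$. Put $c=(1-\beta_2)^{-1/2}$.

Case 1 with $\beta_1=0$ is AdaGrad. Case 2 is Adam with the AMSGrad correction (Reddi et al., 2018).

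An execution of (2) is called a *run*. For an interval $I$ of its steps, define the *drift* $P_I$, and define the scale $S_t$, by
$$P_I=-\sum_{t\in I}\langle\mathbf g_t,\mathbf z_t\rangle,\qquad S_t=\kappa\|\mathbf s_t\|_1,\qquad \kappa=3c^2\,\frac{1+\beta_1}{1-\beta_1}.$$
For AdaGrad, $\kappa=3$. A regret calculation (Lemma E.1) shows that, whatever the radii, every interval $I\subseteq\{1,\dots,n\}$ satisfies
$$\Big\|\sum_{t\in I}\mathbf g_t\Big\|_1\le P_I+S_n.\tag{3}$$
In particular $P_I\ge-S_n$. If the radius equals $r$ throughout $I$, Hölder's inequality gives
$$\sum_{t\in I}\langle\mathbf g_t,\mathbf x_t-\mathbf x^*\rangle\le-rP_I+D(P_I+S_n)=DS_n+(D-r)P_I.\tag{4}$$

Without noise, the left side of (4) is nonnegative. A large drift therefore proves that $r$ is not much larger than $D$. A small drift proves that the average iterate is accurate, provided $r=O(D)$. Both methods look for a radius at which the two conclusions hold together.

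## 3 AdaSearch: a parameter-free method for stochastic gradients

### 3.1 Algorithm

The basic operation is a *trial*, which says whether a radius should go up or down. It uses a nondecreasing offset $\nu(\cdot)$ that serves as a loose bound on the noise.

> **Trial$(r,n)$**
>
> 1. Make two independent runs of $n$ steps with constant radius $r$. Let $S$ be the larger of their two values of $S_n$.
> 2. Take the run with the smaller $S_n$ (the first, in a tie). Let $P$ be its total drift and $\bar{\mathbf x}$ the average of its queries.
> 3. Return $\bar{\mathbf x}$ with the answer *up* if $P>25S+192\,\nu(r)$, and *down* otherwise.

> **Algorithm 1: AdaSearch**
>
> **Input:** $\mathbf x_0,\epsilon,T,\delta,\nu(\cdot)$. Let $N_0=\lceil\log_2(4/\delta)\rceil$.
>
> **Stage 1.** For $i=0,1,2,\dots$:
> 1. Set $N=2^iN_0$, $K=2^N-1$ and $n=\lfloor T/(64N)\rfloor$. If $n=0$, return $\mathbf x_0$.
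> 2. Perform Trial$(2^K\epsilon,n)$ a total of $6(N_0+i)$ times. If at least $3/4$ of the answers are down, go to Stage 2.
>
> **Stage 2.** Set $w_0=\dots=w_K=1$. Repeat $16N$ times:
> 1. Let $k$ be the least index with $\sum_{h\le k}w_h\ge\frac12\sum_hw_h$. Perform Trial$(2^k\epsilon,n)$.
> 2. If the answer is up, halve $w_h$ for all $h\le k$. Otherwise, halve $w_h$ for all $h\ge k$.
>
> **Output.** Select the $N$ down trials of Stage 2 with the smallest radii, and return the average $\hat{\mathbf x}$ of their points $\bar{\mathbf x}$. If there are fewer than $N$ down trials, return $\mathbf x_0$.

Two features account for the improved rate. First, each trial may be wrong with constant probability, and the weights absorb these errors. The cost of the search and the cost of high confidence are then added rather than multiplied. Second, the noise in one run is measured against the scale of an independent run. This avoids the $\log\log T$ term in self-normalized concentration bounds.

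The weights are piecewise constant with at most $16N+1$ pieces, so they are cheap to maintain.

### 3.2 Convergence Guarantee

**Assumption 3.1.** There is a nondecreasing function $\sigma:[0,\infty)\to[0,\infty)$ such that $\|\mathcal G(\mathbf x)-\nabla f(\mathbf x)\|_1\le\sigma(\|\mathbf x-\mathbf x_0\|_\infty)$ almost surely, for every $\mathbf x$.

Tao et al. (2024) assume $\|\mathcal G(\mathbf x)\|_2\le l(\mathbf x)$ for a continuous function $l$. This implies Assumption 3.1.

**Theorem 3.2.** *Let Assumption 3.1 hold, let $\delta\in(0,1)$, and put*
$$\theta=\lceil\log_2(4/\delta)\rceil+2\log_2\log_2(4D/\epsilon).$$
*Suppose that $T\ge64\theta$ and that $\nu(r)\ge\sigma(r)$ for all $r\le2^{2^\theta}\epsilon$. In either Case 1 or Case 2, AdaSearch makes at most $T$ oracle calls. With probability at least $1-\delta$, it selects $N$ trials, all of radius at most $4D$, and*
$$f(\hat{\mathbf x})-f^*\le O\bigg(D\cdot\frac{\kappa\sqrt\theta\,\|\hat{\mathbf s}\|_1+\theta\,\nu(4D)}{T}\bigg).$$
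*Here $\hat{\mathbf s}^2$ is the sum of the vectors $\mathbf s_n^2$ over the $2N$ runs in the selected trials.*

In Case 1, $\hat{\mathbf s}^2$ is the sum of the squared gradients of those runs. Compared with (1), the uncontrolled factor $D_\tau^2/\epsilon$ becomes $D$, and the logarithm becomes $\sqrt\theta$. The norm $\sqrt d\,\|\cdot\|_2$ becomes $\|\cdot\|_1$, which is never larger and can be smaller by a factor $\sqrt d$. Only gradients taken within distance $4D$ of $\mathbf x_0$ enter the bound.

The offset appears only in the $1/T$ term. Without some information about the noise, no method can match the tuned rate up to logarithmic factors for all $T$ (Carmon and Hinder, 2024; Attia and Koren, 2024; Khaled and Jin, 2024). If nothing is known, one can take $\nu\equiv T^{1/4}$. The theorem then applies to all $T\ge\max\{64\theta,\sigma(2^{2^\theta}\epsilon)^4\}$, and its second term is $D\theta T^{-3/4}$.

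**Corollary 3.3.** *Suppose that $|\mathcal G(\mathbf x)_i|\le a_i$ almost surely for all $\mathbf x$ and $i$, and let $G=\sum_ia_i$. Let $T\ge64\theta$, and let $\nu$ be any constant in $[2G,\,2G\sqrt{T/\theta}]$. Then, with probability at least $1-\delta$,*
$$f(\hat{\mathbf x})-f^*\le O\bigg(\kappa GD\sqrt{\frac{\log(4/\delta)+\log\log(4D/\epsilon)}{T}}\bigg).$$

This follows from Theorem 3.2 with $\sigma\equiv2G$ and $\|\hat{\mathbf s}\|_1\le G\sqrt T$. By Theorem 5.2(a), the rate is optimal for every dimension and every choice of the $a_i$.

**Remark 3.4 (Euclidean version).** In (2), replace the cube by the Euclidean unit ball and $\mathbf g_t^2$ by the scalar $\|\mathbf g_t\|_2^2$. Lemma E.1 remains valid, and our upper bounds use the geometry only through that lemma and Hölder's inequality. Hence all results of Sections 3 and 4 also hold with $D$, $\sigma$ and the gradient bound $G$ measured in $\|\cdot\|_2$. This is the setting of Carmon and Hinder (2022, 2024).

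## 4 AdaStack: a parameter-free method for exact subgradients

### 4.1 Algorithm

Now suppose that $\mathcal G(\mathbf x)\in\partial f(\mathbf x)$. Bisection still loses a factor here, because it restarts for every radius. AdaStack instead builds one run out of *blocks* of constant radius.

It maintains a lower estimate $\eta$ of $D$, and it tests large radii with short blocks and small radii with long blocks. A test either raises $\eta$ or adds its block to the run. Adding a block erases all blocks of larger radius, but their total length is less than half of its own.

> **Algorithm 2: AdaStack**
>
> **Input:** $\mathbf x_0$, $\epsilon$, and $n=4^L$ for an integer $L\ge0$. Set $\eta=\epsilon$ and $\ell=0$, and start with an empty list of blocks.
>
> While the total length of the list is less than $n$:
> 1. Set $r=8\eta\,4^{L-\ell}$.
> 2. Copy the state of (2), including its step counter, from the end of the last listed block of radius at most $r$. If there is none, use the initial state.
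> 3. From this state, make a block of $4^\ell$ steps with radius $r$. Let $P$ be its drift and $S$ the value of $S_t$ at its end.
> 4. If $P>4^{\ell-L}S$, **reject** the block. Leave the list unchanged, and set $\eta\leftarrow4\eta$ and $\ell\leftarrow\max\{\ell-1,0\}$.
> 5. Otherwise, **accept** it. Delete the listed blocks of radius greater than $r$, append the new block, and set $\ell\leftarrow\ell+1$.
>
> **Output.** Delete the blocks of radius greater than $8\eta$. Return the average $\hat{\mathbf x}$ of the queries in the remaining blocks.

### 4.2 Convergence Guarantee of AdaStack

**Theorem 4.1.** *Let the oracle return exact subgradients. In either Case 1 or Case 2, AdaStack stops after at most $10n+\log_4(D/\epsilon)$ oracle calls. The remaining blocks form a single run of length $M\in[5n/9,2n)$ with all radii at most $8D$, and*
$$f(\hat{\mathbf x})-f^*\le\frac{11\,\kappa D\,\|\mathbf s_M\|_1}{M}.$$

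Up to the constant, this is the bound of AdaGrad or AMSGrad when $D$ is known. No Lipschitz assumption is needed.

**Corollary 4.2.** *Suppose that $|\mathcal G(\mathbf x)_i|\le a_i$ whenever $\|\mathbf x-\mathbf x_0\|_\infty\le8D$, and let $G=\sum_ia_i$. Let $T\ge\max\{20,\log_2(D/\epsilon)\}$, and let $n$ be the largest power of $4$ not exceeding $T/20$. Then AdaStack makes at most $T$ oracle calls, and*
$$f(\hat{\mathbf x})-f^*\le O\big(\kappa GD/\sqrt T\big).$$

Indeed, $10n$ and $\log_4(D/\epsilon)$ are each at most $T/2$, while $\|\mathbf s_M\|_1\le G\sqrt M$ and $M\ge T/144$. Thus $\epsilon$ may underestimate $D$ by a factor $2^T$ without affecting the rate. With noise, by contrast, the factor $\sqrt{\log\log\rho}$ persists however large $T$ is.

## 5 Lower Bounds

We first show that $D_\tau$ cannot be replaced by $O(D)$ in (1).

**Proposition 5.1.** *Let $T\ge4$ and $G,\epsilon>0$. There is a convex function in dimension $d<16T$, with an exact subgradient oracle satisfying $|\mathcal G(\mathbf x)_i|\le G/d$, whose nearest minimizer is at $\ell_\infty$-distance exactly $\epsilon$ from $\mathbf x_0$, and on which AdaGrad++ with $\delta_0=0$ has*
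$$f(\bar{\mathbf x}_\tau)-f^*>G\epsilon/256.$$
*For a fixed $\delta_0>0$, the same holds for all sufficiently large $G$.*

This does not contradict (1), since $D_\tau\gtrsim\epsilon\sqrt T$ in the example. Tao et al. (2024) suggest taming the step sizes, as in DoG, so that the iterates stay within $O(D)$. Part (b) below shows that no such method can match Corollary 3.3. Part (a) is essentially Theorem 2 of Carmon and Hinder (2024), restated for entry-wise bounds.

**Theorem 5.2.** *Fix $a_1,\dots,a_d\ge0$ with sum $G>0$, and let $\delta\in(0,1/4]$. Consider the convex problems with $|\mathcal G(\mathbf x)_i|\le a_i$ whose nearest minimizer is at $\ell_\infty$-distance $D\in[\epsilon,\rho\epsilon]$ from $\mathbf x_0$. Fix an algorithm that makes at most $T$ oracle calls, and define $K$ and $\Lambda$ in one of two ways.*

*(a) For an arbitrary algorithm, let $K=\lfloor\log_4\rho\rfloor$ and $\Lambda=\ln(K/\delta)$.*

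*(b) Suppose that on each such problem, with probability at least $1-\delta$, all queries and the output lie within $\ell_\infty$-distance $CD$ of $\mathbf x_0$, where $C\ge1$. Let $K=\lfloor\log_{4C}\rho\rfloor$ and $\Lambda=K\ln(1/\delta)$.*

*If $K\ge1$ and $T\ge\Lambda$, then on some such problem the error exceeds $\frac18GD\sqrt{\Lambda/T}$ with probability greater than $\delta$.*

## 6 Conclusion

AdaGrad and Adam can be made parameter-free at the smallest possible cost. With bounded stochastic gradients, the optimal error is of order $GD\sqrt{(\log(1/\delta)+\log\log\rho)/T}$. With exact subgradients and $T\gtrsim\log\rho$, it is of order $GD/\sqrt T$. We leave open the optimal rate when the noise is positive but much smaller than the gradients.

# Appendix

## A Related Work

**Parameter-free optimization.** Carmon and Hinder (2022) introduced bisection over the scale, with an outer loop that enlarges the search range very quickly. Stage 1 of AdaSearch is modeled on that loop. Lower-bounding $D$ through the nonnegativity of the regret, as in (4), is the idea behind D-Adaptation (Defazio and Mishchenko, 2023). That method is free of logarithmic factors asymptotically on each fixed problem, while its finite-time bound has a factor $\log\rho$. Mishchenko and Defazio (2023) prove a lower bound for methods whose iterates grow at most exponentially. Unlike Theorem 5.2(b), it concerns $T=O(\log\rho)$. Proposition 5.1 develops an example of Ivgi et al. (2023) in which the iterates of DoG run away.

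Online learning methods (McMahan and Orabona, 2014; Cutkosky and Orabona, 2018) can adapt to a separate distance in each coordinate, at a logarithmic cost. Such bounds are not comparable with ours. Other recent results use stronger access to the problem. Lawrence et al. (2025) remove the dependence on $\rho$ from the *sample* complexity by solving regularized empirical problems. Zhao et al. (2026) use stochastic function values, and Kreisler et al. (2026) use a model–loss decomposition.

**Search with errors.** Querying a weighted median goes back to Horstein (1963) and Burnashev and Zigangirov (1974). Our counting argument is of the kind used by Rivest et al. (1980); see also Karp and Kleinberg (2007). Carmon and Hinder (2024) used noisy binary search for their lower bound. In our upper bound, the answer probabilities need not be monotone in the radius, nor bounded away from $1/2$.

**Adaptive gradient methods.** Lemma E.1 is the usual AdaGrad regret bound, stated on intervals and combined with the treatment of constant momentum by Alacaoglu et al. (2020). The supermartingale in Lemma E.2 is a standard empirical Bernstein construction (see Howard et al., 2021).

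## B Proof of Theorem 3.2

Write $N_i,K_i,n_i$ for the values of $N,K,n$ in round $i$ of Stage 1.

**Number of calls.** Since $N_0\ge3$, Stage 1 makes at most
$$\sum_{i\ge0}12(N_0+i)\frac{T}{64\cdot2^iN_0}=\frac{12T}{64}\Big(2+\frac2{N_0}\Big)\le\frac T2$$
calls. Stage 2 makes $32Nn\le T/2$ calls.

**Consequences of Lemma E.2.** That lemma assigns to each trial a random variable $\zeta\ge0$ such that
$$0\le n\big(f(\bar{\mathbf x})-f^*\big)\le DS+(D-r)P+(D+r)\big(2S\sqrt\zeta+4\sigma(r)\zeta\big),\tag{5}$$
and $\mathbb E[e^{\zeta/2}]\le2\sqrt2$ conditionally on all earlier trials. By Markov's inequality, any $J$ successive trials, with $J$ fixed before they begin, satisfy
$$\mathbb P\Big(\sum_{j=1}^J\zeta_j>4J\Big)\le(2\sqrt2\,e^{-2})^J\le2^{-J}.\tag{6}$$

Suppose that $r\ge2D$ and $\nu(r)\ge\sigma(r)$. Dividing (5) by $r-D$ gives $P\le S+6S\sqrt\zeta+12\nu(r)\zeta$. For $\zeta\le16$, the right side is at most the threshold of the trial. Therefore
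$$\text{an up answer at such a radius implies }\zeta>16.\tag{7}$$

**The good event.** Let $i^*$ be the least $i$ with $2^{K_i}\epsilon\ge2D$. This condition is equivalent to $N_i\ge\log_2\log_2(4D/\epsilon)$, so $N_{i^*}\le\theta$. Hence, for $i\le i^*$, we have $n_i\ge1$, and $\nu\ge\sigma$ at all radii up to $2^{K_i}\epsilon$. Let $q_i$ be the probability that Trial$(2^{K_i}\epsilon,n_i)$ answers down. We exclude four events.

1. *Stage 1 continues past round $i^*$.* Then more than a quarter of the trials in that round answer up. By (6) and (7), this has probability at most $2^{-6N_0}$.

2. *Stage 1 ends in a round $i\le i^*$ with $q_i<1/2$.* By Hoeffding's inequality, this has probability at most $\sum_ie^{-6(N_0+i)/8}\le2\cdot2^{-N_0}$.

Now condition on an outcome of Stage 1 in which neither event occurs. Then $N\le\theta$, and a trial at index $K$ answers down with probability at least $1/2$.

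3. *The trials of Stage 2 have $\sum_j\zeta_j>64N$.* By (6), this has probability at most $2^{-16N}$.

4. *The trials of Stage 2 at index $K$ satisfy $(3/2)^{\#\mathrm{up}}(1/2)^{\#\mathrm{down}}\ge2^N$.* This product is a nonnegative supermartingale that starts at $1$, so the probability is at most $2^{-N}$.

The four probabilities sum to at most $4\cdot2^{-N_0}\le\delta$. Assume from now on that none of the events occurs.

**The selected radii.** In Stage 2, let $U(h)$ count the up answers at indices at least $h$, and let $V(h)$ count the down answers at indices at most $h$. Each step halves a set of weights that carries at least half of the total. The final weights therefore satisfy
$$2^{-U(h)-V(h)}=w_h\le2^N(3/4)^{16N}\le2^{-5N}.$$
Thus
$$U(h)+V(h)\ge5N\qquad(0\le h\le K).\tag{8}$$

If $V(K)<N$, then $U(K)>4N$, and the product in event 4 exceeds $(81/32)^N>2^N$. So $V(K)\ge N$, and the algorithm does select $N$ trials.

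Let $h$ be the least index with $V(h)\ge N$. The selected radii are at most $2^h\epsilon$. If $h=0$, this is at most $D$. If $h\ge1$, then (8) gives $U(h-1)>4N$. Were $2^{h-1}\epsilon\ge2D$, each of these up trials would have $\zeta>16$ by (7), and event 3 would occur. Hence $2^h\epsilon<4D$.

**The error.** Write $\bar\nu=\nu(4D)$. A selected trial has $r\le4D$ and $-S\le P\le25S+192\bar\nu$. Considering $r\le D$ and $r>D$ separately, we get $(D-r)P\le D(25S+192\bar\nu)$. So (5) gives
$$n\big(f(\bar{\mathbf x})-f^*\big)\le D\big(26S+10S\sqrt\zeta+192\bar\nu+20\bar\nu\zeta\big).$$

Over the selected trials, $\sum_j\zeta_j\le64N$, and Minkowski's inequality gives $(\sum_jS_j^2)^{1/2}\le\kappa\|\hat{\mathbf s}\|_1$. Summing, and using convexity and the Cauchy–Schwarz inequality, we obtain
$$nN\big(f(\hat{\mathbf x})-f^*\big)\le D\big(106\,\kappa\sqrt N\,\|\hat{\mathbf s}\|_1+1472\,N\bar\nu\big).$$
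Since $nN\ge T/128$ and $N\le\theta$, the theorem follows. ∎

## C Proof of Theorem 4.1

**The list is a single run.** By induction, the listed radii are nondecreasing, so the blocks of radius at most $r$ form a prefix of the list. A new block continues this prefix, and if it is accepted, it replaces the rest. Hence the list is always an uninterrupted run of (2). So is any prefix followed by the block under test. Inequalities (3) and (4) apply to these runs.

**The estimate satisfies $\eta\le D$.** This holds initially. With exact subgradients, the left side of (4) is nonnegative, so every block satisfies $rP\le D(P+S)$. A rejected block has $P>0$ and $P+S\le2\cdot4^{L-\ell}P$. It follows that
$$D\ge\frac{r}{2\cdot4^{L-\ell}}=4\eta,$$
so the update preserves $\eta\le D$. In particular, there are at most $\log_4(D/\epsilon)$ rejections.

**Few steps have a large radius.** We claim that at any moment, for every $\ell\in\{0,\dots,L\}$,
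$$\text{the listed blocks of radius greater than }8\eta\,4^{L-\ell}\text{ have total length at most }\tfrac49\,4^\ell.\tag{9}$$

Label a block by $(k',\ell')$ if it was made at level $\ell'$ with estimate $4^{k'}\epsilon$. No label is used twice, because the estimate never decreases and the level strictly increases while the estimate is unchanged.

Let the current estimate be $\eta=4^k\epsilon$. A block counted in (9) has $k'\le k$ and $k'-\ell'>k-\ell$. Hence $\ell'=\ell-i$ for some $i\ge1$, and $k-i<k'\le k$. For each $i$ there are at most $i$ such blocks. Their total length is at most $\sum_{i\ge1}i\,4^{\ell-i}=\frac49\,4^\ell$, which proves (9).

**Number of calls.** By (9), accepting a block lengthens the list by at least $5/9$ of the length of that block. Together with the bound on rejections, this shows that the loop ends. An acceptance at level $L$ ends it at once, so every block has level at most $L$ and length at most $n$.

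Let $A$ be the total length of all accepted blocks other than the last. Before the last acceptance, the list has length at least $5A/9$ and less than $n$. Thus $A<9n/5$.

A rejection at level $\ell\ge1$ moves the level from $\ell$ to $\ell-1$. It can therefore be matched with a distinct earlier acceptance at level $\ell-1$, whose block is a quarter as long. These rejections cost at most $4A$ calls in total. Each rejection at level $0$ costs one call. The number of calls is therefore at most
$$A+n+4A+\log_4(D/\epsilon)\le10n+\log_4(D/\epsilon).$$

**The error.** When the loop ends, the list has length in $[n,2n)$. By (9) with $\ell=L$, the final deletion removes at most $4n/9$ steps. What remains is a run of length $M\in[5n/9,2n)$. Let its blocks be $B_1,\dots,B_p$, with radii $R_1\le\dots\le R_p\le8\eta\le8D$, and put $R_0=0$.

Each of these blocks was accepted, and $S_t$ is nondecreasing along the run. So $P_{B_j}\le(|B_j|/n)S_M$, and (3) gives
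$$\Big\|\sum_{t=1}^M\mathbf g_t\Big\|_1\le\sum_jP_{B_j}+S_M\le3S_M.$$
Applying (3) to the intervals $I_j=B_j\cup\dots\cup B_p$ gives
$$\sum_{t=1}^M\langle\mathbf g_t,\mathbf x_t-\mathbf x_0\rangle=-\sum_jR_jP_{B_j}=\sum_j(R_j-R_{j-1})(-P_{I_j})\le R_pS_M\le8DS_M.$$
By convexity and Hölder's inequality,
$$M\big(f(\hat{\mathbf x})-f^*\big)\le\sum_{t=1}^M\langle\mathbf g_t,\mathbf x_t-\mathbf x^*\rangle\le8DS_M+3DS_M=11\kappa D\|\mathbf s_M\|_1.\qquad∎$$

## D Proofs of the Lower Bounds

In both proofs we take $\mathbf x_0=\mathbf 0$.

### D.1 Proof of Proposition 5.1

**The function.** Let $d+1$ be the power of two in $(8T,16T]$. Delete the all-ones column of a Sylvester–Hadamard matrix of order $d+1$. The rows $\mathbf h_0,\dots,\mathbf h_d\in\{\pm1\}^d$ then satisfy $\langle\mathbf h_i,\mathbf h_j\rangle=-1$ for $i\ne j$. Define
$$F(\mathbf x)=\frac Gd\max_{0\le j\le T}\langle\mathbf h_j,\mathbf x\rangle,\qquad f^*=\min_{\|\mathbf x\|_\infty\le\epsilon}F(\mathbf x),\qquad f=\max\{F,f^*\}.$$
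We have $f^*\le F(\epsilon\mathbf h_d)<0$. Since $F$ is positively homogeneous, the nearest minimizer of $f$ is at distance exactly $\epsilon$. Where $F>f^*$, the oracle returns $G\mathbf h_j/d$ for the least maximizing index $j$. Elsewhere it returns $\mathbf 0$.

**The trajectory.** Put $\alpha_t=\eta_t/(\sqrt{t+1}+d\delta_0/G)$ and $A_t=\sum_{j<t}\alpha_j$. Suppose that $\mathbf x_t=-\sum_{j<t}\alpha_j\mathbf h_j$ for some $t\le T$. Then $\langle\mathbf h_j,\mathbf x_t\rangle$ equals $A_t\ge0$ for $j\ge t$ and is smaller for $j<t$. So $\mathbf g_t=G\mathbf h_t/d$. By induction, the formula for $\mathbf x_t$ holds for all $t\le T$.

Let $\delta_0=0$ and $b_t=\|\mathbf x_t\|_2/\sqrt d$. Then
$$b_{t+1}^2=b_t^2+\alpha_t^2-2\alpha_tA_t/d.\tag{10}$$
This gives $\eta_{t+1}^2\le\eta_t^2+\alpha_t^2=(t+2)\alpha_t^2$, so $\epsilon=\alpha_0\ge\alpha_1\ge\cdots$.

We claim that, for $1\le t\le T$,
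$$\eta_t=b_t\qquad\text{and}\qquad\alpha_t^2\ge\epsilon^2\Big(\frac12-\frac{2(t-1)}d\Big)\ge\frac{\epsilon^2}4.$$
For $t=1$ this follows from $b_1=\epsilon$. If it holds for $t<T$, then $2A_t/d\le\epsilon/4<\alpha_t$. So $b_{t+1}>b_t$ and $\eta_{t+1}=b_{t+1}$. Equation (10) now reads $(t+2)\alpha_{t+1}^2=(t+2)\alpha_t^2-2\alpha_tA_t/d$. Hence $\alpha_{t+1}^2\ge\alpha_t^2-2\epsilon^2/d$, which proves the claim. In particular, $A_t\ge\epsilon t/2$.

**The output.** Since $\eta_t$ is nondecreasing and $\alpha_t$ is nonincreasing,
$$\tau\ge\sum_{t<\tau}\frac{\eta_t}{\eta_\tau}\ge\sum_{t<T}\frac{\eta_t}{\eta_T}\ge\sum_{t<T}\sqrt{\frac{t+1}{T+1}}\ge\frac T2.$$
The weights $\eta_t$ are nondecreasing, so the weighted mean of the indices $t<\tau$ is at least $(\tau-1)/2\ge T/8$. Therefore
$$f(\bar{\mathbf x}_\tau)-f^*>\frac Gd\langle\mathbf h_T,\bar{\mathbf x}_\tau\rangle\ge\frac Gd\cdot\frac\epsilon2\cdot\frac T8\ge\frac{G\epsilon}{256}.$$

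Finally, the trajectory depends on $\delta_0$ and $G$ only through $d\delta_0/G$, and it does so continuously. When this ratio is small enough, every maximizing index $\tau$ is also maximizing for ratio zero. The strict inequality thus persists for large $G$. ∎

### D.2 Proof of Theorem 5.2

In part (a), set $C=1$. Let $\gamma=\frac14\sqrt{\Lambda/T}\le\frac14$ and $y(\mathbf x)=\langle\mathbf a,\mathbf x\rangle/G$, so that $|y(\mathbf x)|\le\|\mathbf x\|_\infty$. For $0\le k\le K$, put
$$D_k=(4C)^k\epsilon,\qquad f_k(\mathbf x)=\gamma G\,|y(\mathbf x)-D_k|.$$
The nearest minimizer of $f_k$ is at distance $D_k$. The oracle returns $\pm\mathbf a$, with mean $\gamma\mathbf a$ if $y(\mathbf x)\ge D_k$ and mean $-\gamma\mathbf a$ otherwise.

Let $\mathbb P_k$ be the law of the interaction with $f_k$. The events $E_k=\{|y(\hat{\mathbf x})-D_k|\le D_k/2\}$ are disjoint. If the theorem fails, then $\mathbb P_k(E_k)\ge1-\delta$ for every $k$. We derive a contradiction from two facts.

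- The Kullback–Leibler divergence between the two possible laws of a response is $\gamma\ln\frac{1+\gamma}{1-\gamma}\le3\gamma^2$.
- If $\mathbb P(E)\ge3/4$ and $\mathbb Q(E)\le p\le1/4$, then data processing gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\frac34\ln\frac1p-\ln2\ge\frac14\ln\frac1p$.

(a) Some $k\ge1$ has $\mathbb P_0(E_k)\le\delta/K$. By the chain rule,
$$\Lambda/4\le\mathrm{KL}(\mathbb P_k\|\mathbb P_0)\le3\gamma^2T=3\Lambda/16,$$
a contradiction.

(b) The intervals $[D_k,CD_k]$ for $k<K$ are disjoint. So for some $k<K$, the expected number of queries with $y\in[D_k,CD_k]$ under $\mathbb P_K$ is at most $T/K$. Halt the algorithm as soon as it is about to query or output a point with $y>CD_k$. Halting has probability at most $\delta$ under $\mathbb P_k$. It has probability at least $1-\delta$ under $\mathbb P_K$, because $D_K/2>CD_k$.

Before halting, the two oracles differ only at queries with $y\in[D_k,CD_k]$. The chain rule for the halted interaction gives
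$$\tfrac14\ln(1/\delta)\le3\gamma^2T/K=\tfrac3{16}\ln(1/\delta),$$
again a contradiction. ∎

## E Auxiliary Lemmas

**Lemma E.1.** *For any vectors $\mathbf g_1,\dots,\mathbf g_n$ fed to (2), inequality (3) holds for every interval $I\subseteq\{1,\dots,n\}$. Moreover, $S_t$ is nondecreasing and $\sum_{t\le n}\|\mathbf g_t\|_1^2\le S_n^2$.*

*Proof.* Fix a coordinate and drop its index. Put $q_t=(\sum_{j\le t}g_j^2)^{1/2}$. In both cases, $s_t$ is nondecreasing and $q_t\le cs_t$. In Case 2, the latter follows from $(1-\beta_2)g_j^2\le v_j$. If $s_t=0$, then $g_j=m_j=0$ for all $j\le t$, so such steps contribute nothing below.

Since $m_t=(1-\beta_1)\sum_{j\le t}\beta_1^{t-j}g_j$, we have $|m_t|\le cs_n$. Jensen's inequality gives $m_t^2\le(1-\beta_1)\sum_{j\le t}\beta_1^{t-j}g_j^2$. Exchanging sums and using $g_j^2/q_j\le2(q_j-q_{j-1})$, we get
$$\sum_{t\le n}\frac{m_t^2}{s_t}\le\sum_{j\le n}\frac{g_j^2}{s_j}\le c\sum_{j\le n}\frac{g_j^2}{q_j}\le2c^2s_n.\tag{11}$$

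Let $I=\{a,\dots,b\}$ and $|u|\le1$. Projection is nonexpansive, so
$$m_t(z_t-u)\le\frac{s_t}2\big[(z_t-u)^2-(z_{t+1}-u)^2\big]+\frac{m_t^2}{2s_t}.$$
Summation by parts, the bound $(z_t-u)^2\le4$, and (11) give
$$\sum_{t\in I}m_t(z_t-u)\le2s_n+c^2s_n\le3c^2s_n.$$
Also $|z_t-z_{t+1}|\le|m_t|/s_t$, so
$$\sum_{t\in I}(m_t-m_{t-1})(z_t-u)=m_b(z_b-u)-m_{a-1}(z_a-u)+\sum_{t=a}^{b-1}m_t(z_t-z_{t+1})\le4cs_n+2c^2s_n\le6c^2s_n.$$
Because $g_t=m_t+\frac{\beta_1}{1-\beta_1}(m_t-m_{t-1})$, we obtain $\sum_{t\in I}g_t(z_t-u)\le\kappa s_n$. Maximizing over $u$ and summing over coordinates proves (3).

Minkowski's inequality gives $(\sum_t\|\mathbf g_t\|_1^2)^{1/2}\le\sum_iq_{n,i}\le S_n$.

For Remark 3.4, read the one-coordinate argument with inner products and Euclidean norms in place of products and absolute values. ∎

**Lemma E.2.** *Under Assumption 3.1, for every $r$ and $n$ there is a random variable $\zeta\ge0$, determined by the two runs of Trial$(r,n)$, such that (5) holds and $\mathbb E[e^{\zeta/2}]\le2\sqrt2$.*

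*Proof.* Write $\sigma=\sigma(r)$. For either run, define
$$\mathbf u_t=\frac{\mathbf x_t-\mathbf x^*}{D+r},\quad Y_t=\langle\mathbf g_t,\mathbf u_t\rangle,\quad\mu_t=\langle\nabla f(\mathbf x_t),\mathbf u_t\rangle,\quad\xi_t=\mu_t-Y_t,\quad X=\sum_{t\le n}\xi_t.$$
Since $\|\mathbf u_t\|_\infty\le1$, the $\xi_t$ are martingale differences with $|\xi_t|\le\sigma$. Lemma E.1 gives $\sum_tY_t^2\le S_n^2$. By convexity and (4), the run chosen by the trial satisfies
$$n\big(f(\bar{\mathbf x})-f^*\big)\le DS+(D-r)P+(D+r)X.$$
If $\sigma=0$, take $\zeta=0$. Otherwise, let $\zeta$ be the least $\omega\ge0$ for which the chosen run has $X\le2S\sqrt\omega+4\sigma\omega$. Then (5) holds, and it remains to bound the tail of $\zeta$.

Consider one fixed run. Let $\hat\mu_t$ be the projection of $\mu_t$ onto $[-\sigma,\sigma]$, and put $W_t=\xi_t-\hat\mu_t$. Then $|W_t|\le2\sigma$ and $|W_t|\le|\xi_t-\mu_t|=|Y_t|$. Let $0<\lambda\le1/(4\sigma)$. Using $e^{w-w^2}\le1+w$ for $w\ge-1/2$, and conditioning on the past,
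$$\mathbb E_{t-1}\big[e^{\lambda\xi_t-\lambda^2Y_t^2}\big]\le e^{\lambda\hat\mu_t}\,\mathbb E_{t-1}[1+\lambda W_t]=e^{\lambda\hat\mu_t}(1-\lambda\hat\mu_t)\le1.$$
Hence $\mathbb E[e^{\lambda X-\lambda^2S_n^2}]\le1$.

For constants $b\ge0$ and $\omega>0$, choose $1/\lambda=b/\sqrt\omega+4\sigma$. Then $\lambda b^2+\omega/\lambda\le2b\sqrt\omega+4\sigma\omega$, and Markov's inequality gives
$$\mathbb P\big(X>2b\sqrt\omega+4\sigma\omega\ \text{ and }\ S_n\le b\big)\le e^{-\omega}.$$
The two runs are independent, so we may condition on the other run and take $b$ to be its value of $S_n$. A union bound over which run is chosen gives $\mathbb P(\zeta>\omega)\le2e^{-\omega}$. Thus $\zeta$ is stochastically dominated by $\ln2$ plus a standard exponential variable, and $\mathbb E[e^{\zeta/2}]\le2\sqrt2$. ∎

## F Limitations

The results concern oracle complexity for convex problems. The constants in Theorem 3.2 are large, and we report no experiments. Both methods fix their budget in advance and store more vectors than AdaGrad++. Their bounds compare with a minimizer, whereas the trajectory-dependent bounds of Tao et al. (2024) allow any reference point. AdaSearch also probes radii far larger than $D$. Theorem 5.2(b) shows that overshooting by more than a constant factor is necessary for its rate.

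## References

- Alacaoglu, A., Malitsky, Y., Mertikopoulos, P. and Cevher, V. (2020). A new regret analysis for Adam-type algorithms. *ICML*.
- Attia, A. and Koren, T. (2024). How free is parameter-free stochastic optimization? *ICML*.
- Burnashev, M. V. and Zigangirov, K. Sh. (1974). An interval estimation problem for controlled observations. *Problems of Information Transmission* 10.
- Carmon, Y. and Hinder, O. (2022). Making SGD parameter-free. *COLT*.
- Carmon, Y. and Hinder, O. (2024). The price of adaptivity in stochastic convex optimization. *COLT*. arXiv:2402.10898.
- Cutkosky, A. and Orabona, F. (2018). Black-box reductions for parameter-free online learning in Banach spaces. *COLT*.
- Defazio, A. and Mishchenko, K. (2023). Learning-rate-free learning by D-Adaptation. *ICML*.
- Duchi, J., Hazan, E. and Singer, Y. (2011). Adaptive subgradient methods for online learning and stochastic optimization. *JMLR* 12.
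- Horstein, M. (1963). Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory* 9.
- Howard, S. R., Ramdas, A., McAuliffe, J. and Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics* 49.
- Ivgi, M., Hinder, O. and Carmon, Y. (2023). DoG is SGD's best friend: A parameter-free dynamic step size schedule. *ICML*.
- Karp, R. M. and Kleinberg, R. (2007). Noisy binary search and its applications. *SODA*.
- Khaled, A. and Jin, C. (2024). Tuning-free stochastic optimization. *ICML*.
- Kingma, D. P. and Ba, J. (2015). Adam: A method for stochastic optimization. *ICLR*.
- Kreisler, I., Carmon, Y. and Hinder, O. (2026). Clipping the price of adaptivity at the tail. arXiv:2606.22669.
- Lawrence, J., Kalinsky, A., Bradfield, H., Carmon, Y. and Hinder, O. (2025). The sample complexity of parameter-free stochastic convex optimization. arXiv:2506.11336.
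- McMahan, H. B. and Orabona, F. (2014). Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations. *COLT*.
- McMahan, H. B. and Streeter, M. (2010). Adaptive bound optimization for online convex optimization. *COLT*.
- Mishchenko, K. and Defazio, A. (2023). Prodigy: An expeditiously adaptive parameter-free learner. arXiv:2306.06101.
- Reddi, S. J., Kale, S. and Kumar, S. (2018). On the convergence of Adam and beyond. *ICLR*.
- Rivest, R. L., Meyer, A. R., Kleitman, D. J., Winklmann, K. and Spencer, J. (1980). Coping with errors in binary search procedures. *Journal of Computer and System Sciences* 20.
- Tao, Y., Liu, Y., Yuan, H., Zhou, X., Cao, Y. and Gu, Q. (2024). Towards simple and provable parameter-free adaptive gradient methods. arXiv:2412.19444.
- Zhao, Y., Yan, Y.-H., Attia, A., Koren, T., Zhang, L. and Zhao, P. (2026). Towards fully parameter-free stochastic optimization: Grid search with self-bounding analysis. arXiv:2604.16888.
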